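# DOES EXACT CONSTRAINED SAMPLING NEED TO REMEMBER ITS MISTAKES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained Adaptive Rejection Sampling (CARS) samples exactly from a language model (LM) conditioned on a constraint. Its speed comes from a growing trie of the LM's mistakes, and capping that trie can slow it down without limit. We show that the trie is nevertheless almost unnecessary: if the draws are decoded in sorted order, remembering the latest one is enough. Write $C(n)$ for the expected number of LM calls CARS makes for $n$ samples. On every LM and constraint, our exact sampler makes $(1+\epsilon)C(n)$ calls plus a start-up cost, while storing only its outputs, one prefix and logarithmically many integers. A start-up cost of order $C(1)$ is unavoidable with small memory. For an endless stream, a buffer of $m$ samples gives $(1+o(1))C(m)/m$ calls per sample. This essentially matches the best trie of $m$ prefixes on every instance and can beat it by any factor. In the worst case, no other use of the memory improves on it by more than a constant factor.

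## 1 INTRODUCTION

CARS (Parys et al., 2026) records the invalid next tokens at every prefix it visits and removes them from later draws. Anonymous (2026) computes its cost exactly and proves it optimal among strategies that exclude mistakes found along their own draws. That analysis treats memory as free. In its experiments, 100 JSON samples leave a trie of 38,939 prefixes occupying about 50 GB. A leaner implementation would shrink each node, but the number of nodes would still grow with the run.

Evicting nodes does not solve the problem. Suppose the LM picks one of $2M$ equally likely first tokens and then finishes validly with a tiny probability $Z$. CARS rejects at most $2M$ calls in its lifetime. A trie limited to $M$ prefixes leaves half the mass in play under any eviction rule, so every sample costs at least $1/(2Z)$ calls.

*Does the speed of CARS really require its memory?* There are two cases. *(i)* **Batches:** if we can store the $n$ requested samples and little else, how many extra calls do we need? *(ii)* **Streams:** if even the samples do not fit, what is the best use of the memory we have?

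Both answers rest on one observation. CARS needs a trie because its draws return to a prefix at unpredictable times. In sorted order, the draws through a prefix are consecutive, so the prefix can be forgotten once it is passed. Shuffling the valid draws afterwards restores independence.

**Batches: what does forgetting cost?** A sorted pass never makes more calls than CARS makes on the same draws (Theorem 2.1). It must, however, fix the density of its draws in advance, and the right density depends on the unknown valid mass. We find that density in small memory, at a constant times the cost of a short CARS run. The total is $(1+\epsilon)C(n)$ plus this start-up cost (Theorem 3.1). The start-up cost cannot be removed: every small-memory sampler loses a factor $9/8-o(1)$ to CARS on some instance (Theorem 3.5).

**Streams: what should a sampler remember?** It should remember samples. Repeatedly filling a buffer of $m$ samples sustains the average rate of the first $m$ samples of CARS (Theorem 4.1). In the example above, a buffer of $M$ samples costs at most about three calls per sample, however small $Z$ is. If CARS rejects $W$ calls in its lifetime, the rate is at most about $1+W/m$, and this trade-off is tight up to a constant factor against all samplers (Theorem 4.3).

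## 2 RETHINKING CARS THROUGH SORTED DRAWS

An LM $P$ generates sequences ending in an end marker. The constraint $\mathcal L$ is a finite nonempty set of complete sequences, each of positive probability. This holds for a softmax LM and a grammar with a length cap. The target is $P^{\mathcal L}(w)=P(w)/Z$, where $Z=P(\mathcal L)$. The prefixes of members of $\mathcal L$ form a tree whose leaves are the valid sequences. For an internal node $v$, let $P(v)$ be its probability and $b_v$ the conditional probability that the next token leaves the tree.

**Calls and memory.** A *call* decodes one sequence from left to right. At each prefix the sampler sees the next-token distribution and the grammar's mask, as CARS does, and chooses a token. A *step* consists of at most one call and at most one output. A sampler has *$S$ bits of memory* if its entire state between steps takes at most $2^S$ values. It cannot reread past outputs or past random bits. Within a step it may use exact arithmetic and fresh randomness.

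**The cost of CARS.** By Theorem 3.1 of Anonymous (2026), the expected number of calls CARS makes for $n$ valid samples is

$$C(n)=n+\sum_v b_v(1-\rho_v^n),\qquad \rho_v=\frac{Z_{-v}}{Z_{-v}+P(v)},\tag{1}$$

where $Z_{-v}$ is the valid mass that does not pass through $v$. In particular $C(n)\le nC(1)$, and $C(n)\le n+W$ for any $W\ge\sum_v b_v$.

**The layout.** Give each node $v$ a half-open interval $J(v)$ of length $P(v)$, starting from $[0,1)$ at the root. Fill $J(v)$ from the left with the intervals of its children, in increasing order of probability, with ties broken by token. The remainder $B(v)$, of length $P(v)b_v$, holds the invalid tokens. The *valid set* is $V=\bigcup_{w\in\mathcal L}J(w)$, of length $Z$.

One call *decodes* a point $x$ by following the nodes whose intervals contain it. These nodes are the call's *path*. A uniform point of $V$ decodes to a sample of $P^{\mathcal L}$.

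**The sorted pass.** Given finitely many points, go through them in increasing order. Skip a point if it lies in $B(v)$ for some $v$ on the path of the latest call. Otherwise decode it.

**Theorem 2.1** (One path is enough). *On any finite set of points, the sorted pass finds every valid point and makes no more calls than CARS makes on those points in any order. It rejects one call at $v$ if $J(v)$ contains points and all of them lie in $B(v)$, and no call at $v$ otherwise.*

Here CARS reads the points one by one and skips those its trie excludes. The theorem does not contradict the optimality of CARS, which concerns samplers that draw each call from $P$ with an excluded set removed. All proofs are in Section A.

Let $\mathrm{Sweep}(t,n)$ run the sorted pass on a Poisson process of intensity $t$ on $[0,1)$, generated from left to right. It counts the valid points, keeps a uniform subset of up to $n$ of them by reservoir sampling, and shuffles that subset at the end.

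**Lemma 2.2** (Sweeps).

*(a) The number $Y$ of valid points is Poisson with mean $tZ$. Given $Y$, the $\min(Y,n)$ returned sequences are i.i.d. from $P^{\mathcal L}$.*

*(b) The expected number of calls is at most $F(t)=tZ+\sum_v b_v(1-e^{-tP(v)})$. Moreover $F(n/Z)\le(1+n^{-1/2})\,C(n)$.*

*(c) Between calls, the sweep needs only its reservoir, one prefix, $t$ and the running count.*

**Example 2.3.** By Theorem 2.1, a sweep rejects $\sum_v\big(e^{-tP(v)(1-b_v)}-e^{-tP(v)}\big)$ calls in expectation. The running example of Anonymous (2026) has $Z=1/4$, so $t=400$ yields 100 valid points on average. The sum is then about $0.004$. CARS rejects $2.9$ calls for 100 samples.

## 3 BATCHES: WHAT DOES FORGETTING COST?

The sampler is given a lower bound $0<z\le Z$. One masked decoding supplies it, as the probability under $P$ of the valid sequence produced. Put $\ell=\lceil\log_2(n/z)\rceil+3$.

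**Theorem 3.1** (Batches). *For all integers $1\le k\le n$, there is a sampler that returns $n$ i.i.d. samples of $P^{\mathcal L}$, stores $n+1$ sequences and $O(\ell^2)$ further bits, and makes at most*

$$\big(1+O(k^{-1/3})\big)\,C(n)+O\big(C(k)+\ell\big)$$

*calls in expectation. All constants are absolute.*

The bound is always $O(C(n)+\ell)$. For $0<\epsilon\le1$, taking $k$ of order $\min(n,\epsilon^{-3})$ gives

$$(1+\epsilon)\,C(n)+O\big(\epsilon^{-3}C(1)+\ell\big).$$

So the trie saves only a vanishing share of the calls whenever $C(n)$ is much larger than $C(1)+\ell$.

The sampler estimates $Z$ with a pilot and then sweeps at an intensity slightly above $n/Z$. The pilot is the delicate part. Simply doubling $t$ until valid points appear would be too slow: in the example of the introduction, it revisits all $2M$ prefixes about $\log_2(1/(MZ))$ times. We instead choose intensities at which the *cost* doubles.

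**Cost as a count of cells.** Cut $[0,1)$ into $2^i$ equal half-open *cells of level $i$*. A cell is *occupied* if it meets $V$, and its *mark* is then its leftmost valid point. Let $M_i$ be the set of marks and $N(i)=|M_i|$. Then $N(0)=1$, $M_i\subseteq M_{i+1}$ and $N(i+1)\le2N(i)$.

**Lemma 3.2** (Cells). *One call finds the first point of $V\cup\{1\}$ at or after any given point. For every $k\ge1$,*

$$N\big(\lceil\log_2(k/Z)\rceil\big)\le 8\,C(k).$$

It therefore suffices to find, for a given budget, a level with about that many occupied cells. Binary search over levels would spend the budget $\log\ell$ times. Algorithm 1 spends it a constant number of times by testing levels on small blocks. The tested level rises after a sparse block and falls twice as fast after a dense one.

**Algorithm 1** $\mathrm{Level}(s)$.

> Start with one block $[0,1)$, labelled $1$, and with $h\gets0$.
>
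> **while** there are fewer than $\ell$ blocks and the least label is below $\ell$:
>
> 1. Take a block $I$ of least label, and put $i\gets\lfloor h/2\rfloor$.
> 2. If $|M_i\cap I|\ge2s$, split $I$ into two intervals with at least $s$ points of $M_i$ each. Both inherit its label. Put $h\gets h-2$.
> 3. Otherwise raise the label of $I$ to $i+1$ if it is lower, and put $h\gets h+1$.
>
> **return** the smaller of $\ell$ and the least label.

**Lemma 3.3** (Finding a level). *For an integer $s\ge1$, $\mathrm{Level}(s)$ makes at most $18s\ell$ calls and stores $O(\ell^2+\log s)$ bits. It returns $\theta\le\ell$ with $N(\theta)<4s\ell$, and either $\theta=\ell$ or $N(\theta)\ge s\ell/2$.*

**The pilot.** For $s=1,2,4,\dots$, compute $\theta=\mathrm{Level}(s)$ and decode a Poisson(1) number of uniform points in each occupied cell of level $\theta$. Give this round a *duration* of $2^\theta$. Stop after the round in which the total number of valid points reaches $k$. If that round found $c$ valid points and $j$ were still needed, return

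$$\tau=(\text{total duration of the earlier rounds})+2^\theta\beta,\qquad \beta\sim\mathrm{Beta}(j,c-j+1).$$

**Lemma 3.4** (Pilot). *The variable $Z\tau$ has the $\mathrm{Gamma}(k,1)$ law. The pilot makes $O(C(k)+\ell)$ calls in expectation and stores no sequences.*

**The start-up cost is necessary.** A sampler that does not yet know $Z$ must decide how deeply to explore each prefix before forgetting it. Exploring deeply may waste calls, and stopping early may force a second visit.

**Theorem 3.5** (Start-up). *Fix $n$ and a function $S(Q)=o(Q)$. For each even $Q$ there is a constraint with the following property. Every sampler with $S(Q)$ bits of memory that is exact for all LMs makes, on some LM with $C(1)\ge Q$, at least $(9/8-o(1))\,C(n)$ expected calls for $n$ samples, as $Q\to\infty$.*

## 4 STREAMS: WHAT SHOULD A SAMPLER REMEMBER?

A fuzzer may consume far more samples than the sampler can hold. We now fix a buffer size $m$, define $\ell$ with $m$ in place of $n$, and measure long-run calls per sample.

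**Theorem 4.1** (Streams). *There is a sampler that stores $m+1$ sequences and $O(\ell^2)$ further bits and emits an infinite i.i.d. sequence from $P^{\mathcal L}$. Its number of calls per sample converges almost surely to a limit of at most*

$$\big(1+O(m^{-1/2})\big)\,\frac{C(m)}{m}.$$

**Samples against mistakes.** Consider any strategy that draws from $P$ after excluding the invalid tokens at no more than $M$ prefixes. It may know the whole LM and change its prefixes at will. Let $p_M$ be $1$ minus the sum of the $M$ largest values of $P(v)b_v$, or of all of them if there are fewer.

**Corollary 4.2** (A buffer matches every trie). *Every such strategy needs at least $p_M/Z$ expected calls per sample. The sampler of Theorem 4.1 needs at most*

$$\big(1+O(m^{-1/2})\big)\Big(\frac{p_M}{Z}+\frac Mm\Big).$$

At $m=M$, the buffer loses at most one call per sample to the best trie, apart from the leading factor. In the other direction there is no limit. The example of the introduction has $p_M/Z\ge1/(2Z)$ and $C(M)/M\le3$.

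**No other use of memory does better in the worst case.** By (1), the buffer costs $O(1+W/m)$ calls per sample. The next result applies to arbitrary samplers, including ones that store compressed tries, hashes or learned proposals.

**Theorem 4.3** (Calls against memory). *Let $R\ge4$ be even, let $d\ge32$ and $\sigma\ge2$ be integers, and put $W=Rd(\sigma-1)$. There are a constraint with $R\sigma^d$ valid sequences and a family of LMs with the following properties.*

*(a) Every LM in the family has $\sum_v b_v\le W$, so CARS needs at most $n+W$ expected calls for $n$ samples.*

*(b) For every $n$, any sampler that is exact on the family and has at most $Rd/32$ bits of memory needs at least $\lfloor n/(2R)\rfloor\,W/16$ expected calls for $n$ samples on some member.*

To compare with Theorem 4.1, take $\sigma=2$, $R=64m$ and $\log_2R\le d\le m$. A sample fits in $2d$ bits, so the permitted memory holds $m$ samples. The lower bound is then $\Omega(W/m)$ calls per sample. The family has $Z\ge2^{-d}$, so the $O(\ell^2)$ extra bits of Theorem 4.1 are at most of the order of its buffer. The two bounds match up to constant factors in calls and in memory.

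## 5 RELATED WORK

We build on CARS (Parys et al., 2026) and on the cost formula and shared-stream comparison of Anonymous (2026). Parys et al. suggest freezing the trie once its gains become small, and Martino & Louzada (2017) fix the number of nodes in a continuous adaptive rejection sampler. Both spend their memory on the proposal. Corollary 4.2 compares a buffer with the best such use of a trie.

Zhang (2026) proves cached rejection sampling optimal among exact samplers for interval-bounded weights and determines the price of limiting rounds. Repeated reads are free in that model, whereas here they are the cost of forgetting. The step of Theorem 3.5 that forces a sampler to visit a prefix is the perturbation argument of Zhang's Lemma 1. Theorem 4.3 follows the method of Borodin & Cook (1982), with a union bound over the memory states at the start of a segment.

The sweep combines known tools. These are the Poisson view of rejection sampling (Maddison et al., 2014; Maddison, 2016), the decoding of points through an LM's arithmetic code (Vilnis et al., 2023), and reservoir sampling (Vitter, 1985). Barrett et al. (2022) share work between draws by pushing sample counts down an autoregressive tree. Our layout uses heavy paths (Sleator & Tarjan, 1983), and the Gamma estimate is the device of Huber (2017).

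Choosing an intensity resembles choosing a threshold in low-memory search (Korf, 1985; Karp et al., 1986; Borst et al., 2022). We take budget doubling from Helmert et al. (2019), whose threshold search would multiply the pilot's cost by $\log\ell$. Algorithm 1 avoids that factor with an up-and-down rule in the spirit of Dixon & Mood (1948).

## REPRODUCIBILITY STATEMENT

The results are theoretical and are proved below from (1). We report no experiments, and the proofs are not machine-checked. As in Anonymous (2026), cost is counted in calls, which gives no credit for cached forward passes. The constant in our start-up term is large, and its best value remains open.

## A PROOFS

We use one consequence of (1) twice. Since $Z_{-v}\le Z$, putting $x=nP(v)/Z$ gives

$$1-\rho_v^n\;\ge\;1-(1+x/n)^{-n}\;\ge\;\frac{x}{1+x}.\tag{2}$$

**Theorem 2.1.** Valid points are never skipped.

The leftmost point $y$ in any interval $J(v)$ is not skipped either. Otherwise $y\in B(u)$ for some $u$ on the path of an earlier call. Since $B(u)$ meets $J(v)$, the node $u$ equals or extends $v$. The earlier call then lies in $J(u)\subseteq J(v)$, a contradiction.

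For any later point of $J(v)$, the latest call therefore lies in $J(v)$ and has $v$ on its path. So a point of $B(v)$ is decoded exactly when it is the leftmost point in $J(v)$. As $B(v)$ is the right end of $J(v)$, this happens exactly when $J(v)$ has points and all of them lie in $B(v)$.

In that case, the first of those points that CARS reads is its first visit to $v$, so CARS also rejects a call at $v$. Both methods make one call per valid point. □

**Lemma 2.2.** (a) The points in $V$ form a Poisson process on a set of length $Z$. Given their number, they are i.i.d. uniform points listed in sorted order. A uniformly chosen subset in uniformly random order is therefore i.i.d. uniform on $V$.

(b) Let CARS read the points in random order. The interval $J(v)$ has a point with probability $1-e^{-tP(v)}$, and the first such point read is in $B(v)$ with probability $b_v$. So CARS makes $F(t)$ expected calls, and Theorem 2.1 applies.

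Let $\Gamma$ be a $\mathrm{Gamma}(n,1)$ variable divided by $n$, so that $(1+x/n)^{-n}=\mathbb Ee^{-x\Gamma}$. Concavity gives $1-e^{-x\Gamma}\ge\min(1,\Gamma)(1-e^{-x})$. Also

$$\mathbb E\min(1,\Gamma)=1-\tfrac12\mathbb E|\Gamma-1|\ge1-\tfrac1{2\sqrt n}.$$

With (2), this gives $C(n)\ge(1-\frac1{2\sqrt n})F(n/Z)$, which implies the claim.

(c) After a call at $x$, the part of $[0,1)$ to the right of $x$ consists of three kinds of interval, all known from that call:

- the rest of the valid interval or interval $B(v)$ containing $x$;
- other intervals $B(v)$ with $v$ on the path;
- intervals $J(u)$ for children $u$ of path nodes.

Further points in the same valid interval are copies of the decoded sequence and can be credited at once. Points in the $B(v)$ are skipped. Draw which $J(u)$, if any, is the first to contain a point, and retain only $u$.

Given the past, the process from $J(u)$ onward is Poisson conditioned on having a point in $J(u)$. The next call follows $u$, recomputes $J(u)$, draws its leftmost point from this law, and continues decoding. The sweep starts in the same way, with $u$ the root. □

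**Lemma 3.2.** Call the last child of a node, which has the largest probability, its *heir*. Maximal paths of heirs partition the tree into *chains*, each ending in a valid sequence.

For a chain $u_0,\dots,u_j$, the interval $J(u_0)$ ends with $J(u_j),B(u_{j-1}),\dots,B(u_0)$, in that order. Call the union of these $B$'s the chain's *gap*. The gaps are intervals that partition $[0,1)\setminus V$. A gap ends at $1$ or at the left end of the next sibling of $u_0$, and the left end of every node's interval is valid.

A call at an invalid point sees the distributions at all ancestors of its mistake. It therefore knows $u_0$ and the right end of the gap. This proves the first claim.

Now let $\theta=\lceil\log_2(k/Z)\rceil$ and $\delta=2^{-\theta}$, so that $1/\delta<2k/Z$. Occupied cells meet a gap only within $\delta$ of its ends. Adding up their lengths gives

$$N(\theta)\le \frac Z\delta+\sum_{\text{gaps }g}\min\Big(2,\frac{|g|}\delta\Big).\tag{3}$$

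Call a node *heavy* if $P(v)\ge Z/k$, and *light* otherwise.

*Chains with a heavy top.* The last heavy node of such a chain has no heavy child. These nodes are thus pairwise incomparable, and a call visits at most one of them.

Let CARS read an i.i.d. stream from $P$. The first draw through a node $v$ is never skipped. It comes after the $k$-th valid draw only if the first $k$ draws that are valid or pass through $v$ all avoid $v$. This has probability $\rho_v^k$, which is at most $1/2$ for heavy $v$ by (2). The argument also applies to leaves. Hence there are at most $2C(k)$ such chains.

*Chains with a light top.* All their nodes are light, and for these (2) gives $1-\rho_v^k\ge kP(v)/(2Z)$. By (1), their gaps have total length at most $(2Z/k)(C(k)-k)$.

Substituting in (3), $N(\theta)\le2k+4C(k)+4(C(k)-k)\le8C(k)$. □

**Lemma 3.3.** *One test.* Start at the level-$i$ cell containing the left end of $I$. By Lemma 3.2, a call at the left end of a cell returns the next mark, and we continue from the following cell. At most one listed mark precedes $I$, and we stop after $2s$ marks in $I$ or on passing $I$. This takes at most $2s+1\le3s$ calls. A split is made at the left end of the cell of the $(s+1)$-st mark.

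No split occurs at level $0$, so $h\ge0$ throughout. A block with label $a$ always has fewer than $2s$ points of $M_{a-1}$, and the least label never decreases.

*Number of tests.* Consider any finite initial part of the run. Let $\theta$ be the smaller of $\ell$ and the least label at its end. Every block selected so far had label at most $\theta$.

A non-splitting test at a level $i\ge\theta$ leaves a label above $\theta$, so its block is not selected again. There are at most $\ell$ blocks, hence at most $\ell$ such tests.

The quantity $\max(h-2\theta,0)$ starts at $0$. It rises only at those tests, by $1$ each, and it falls by $2$ at each split at a level above $\theta$. Therefore

$$h\le 3\ell,\qquad \#\{\text{splits at levels above }\theta\}\le\ell/2.\tag{4}$$

There are fewer than $\ell$ splits. The number of other tests is $h$ plus twice the number of splits, so at most $5\ell$. The run thus ends within $6\ell$ tests and $18s\ell$ calls. All tested levels are at most $3\ell/2$, so each endpoint and label takes $O(\ell)$ bits.

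*The returned level.* Now let $\theta$ be the returned value. All labels are at least $\theta$, so $N(\theta-1)<2s\ell$ and $N(\theta)<4s\ell$.

Suppose $\theta<\ell$. Then the run made $\ell-1$ splits. Call a split *low* if its level is at most $\theta$. By (4), at least $\ell/2-1>0$ splits are low.

We claim that a block within which $g\ge1$ low splits occur, its own included, has at least $(g+1)s$ points of $M_\theta$. Let its two parts contain $g_1$ and $g_2$ low splits.

- If its own split is low, part $j$ has at least $(g_j+1)s$ points. This follows by induction when $g_j\ge1$ and from the split itself when $g_j=0$. The sum is $(g+1)s$.
- Otherwise $g=g_1+g_2$, and induction on the parts with $g_j\ge1$ suffices.

Applying the claim to $[0,1)$ gives $N(\theta)\ge s\ell/2$. □

**Lemma 3.4.** The levels are deterministic, and the occupied cells cover $V$. The valid counts of the rounds are therefore independent Poisson variables with means $Z2^\theta$. They have the law of the counts of a rate-$Z$ Poisson process in consecutive time windows of lengths $2^\theta$. Given the counts, arrivals are uniform within each window, and the $j$-th smallest of $c$ uniforms is $\mathrm{Beta}(j,c-j+1)$. So $\tau$ has the law of the $k$-th arrival time.

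A round costs at most $26s\ell$ expected calls: $18s\ell$ for the level, $4s\ell$ to list its cells, and $4s\ell$ to decode the points.

Put $\theta^*=\lceil\log_2(k/Z)\rceil\le\ell-3$. Once $s\ell\ge16N(\theta^*)$, Lemma 3.3 gives $\theta=\ell$ or $N(\theta)\ge8N(\theta^*)$. Either way $\theta\ge\theta^*+3$, so the round's valid count has mean at least $8k$. By Chebyshev's inequality it falls below $k$ with probability at most $8/49<1/6$.

The bounds on the round costs double, so their expected total is $O(N(\theta^*)+\ell)$. Lemma 3.2 finishes the proof. □

**Theorem 3.1.** Put $\gamma=k^{-1/3}$. An *attempt* runs the pilot, sets $t_0=(1+\gamma)n\tau/k$, and runs $\mathrm{Sweep}(\lceil t_0\rceil,n)$. Repeat independent attempts until a sweep finds at least $n$ valid points. Success depends only on the count, so the output is exact by Lemma 2.2(a).

The function $F$ is increasing and concave, with $F(0)=0$ and $F'\le1$. Since $\mathbb Et_0=(1+\gamma)n/Z$, the expected cost of the sweep is at most

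$$1+(1+\gamma)F(n/Z)\le1+(1+\gamma)(1+n^{-1/2})\,C(n).$$

Its valid count stochastically dominates a variable $Y_0$ that is Poisson with mean $Zt_0$ given $\tau$. By Lemma 3.4,

$$\mathbb EY_0=(1+\gamma)n,\qquad \operatorname{Var}Y_0=(1+\gamma)n+(1+\gamma)^2\frac{n^2}{k}\le\frac{6n^2}{k}.$$

Cantelli's inequality gives $\mathbb P[Y_0<n]\le6/(6+\gamma^2k)$. The expected number of attempts is thus at most $1+6k^{-1/3}$. Multiplying by the expected cost of an attempt proves the bound on calls.

*Bounded counters.* It remains to bound the random integers: $s$, the elapsed duration, the point counts and $\lceil t_0\rceil$. By the estimates above, their largest values in one attempt have expectation $O(\ell2^\ell)$.

Abandon an attempt if one of them outgrows $3\ell+c_0$ bits. For a suitable constant $c_0$, Markov's inequality bounds the probability of this by $2^{-\ell}/10$. The expected cost changes by a factor $1+O(1/n)$. Abandonment depends only on the pilot and the sweep's valid count, so exactness is unaffected. Lemmas 2.2(c) and 3.3 now give the memory bound. □

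**Theorem 3.5.** Choose an integer $f=f(Q)\to\infty$ with $f^2S=o(Q)$. The valid sequences are the empty sequence and the pairs $(i,j)\in[Q]\times[f]$.

The LM ends at the root with probability $\eta^2$ and otherwise picks $i$ uniformly. It continues with a uniform $j$ with probability $c_i$, and then ends with probability $e_i$. All remaining probability goes to an invalid token, after which the LM stops.

Let $A$ contain each $i$ independently with probability $1/f$. We use two kinds of LM.

- *Base:* $c_i=\eta$ on $A$, $c_i=\eta^3$ off $A$, and all $e_i=\eta$.
- *Planted:* the same, except that $c_{i^*}=\sqrt\eta$ and $e_{i^*}=1$ for a uniformly random $i^*$.

As $\eta\to0$ with $Q$ fixed, $Z=\Theta(\eta^2)$ for a base LM and $Z=\Theta(\sqrt\eta)$ for a planted one. By (1), $C(n)$ tends to $n+Q+f|A|$ and to $n+Q$ respectively. For small $\eta$, every one of these LMs has $C(1)\ge Q$, and the averages of $C(n)$ are $(2+o(1))Q$ and $(1+o(1))Q$.

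*Forced visits.* Change the LM at and below a prefix $v$ so that it always finishes validly from $v$. The first output then avoids $v$ with probability at most $Z/P(v)$. Runs that never visit $v$ have the same probabilities under both LMs. Splitting these runs by whether their first output passes through $v$ gives

$$\mathbb P[v\text{ is not visited}]\le P^{\mathcal L}(\text{through }v)+Z/P(v).$$

Sum this over prefixes of one length and take $\eta$ small. Under either kind of LM, at most $2$ prefixes $i$ go unvisited in expectation. Under a base LM, the same holds for the prefixes $(i,j)$ with $i\in A$.

On a base LM, let $T$ be the first moment at which $Q/2$ distinct prefixes $i$ have been visited, or the end of the run if that comes first. Let $yQ$ be the expected number of calls into $A$ up to $T$.

*Planted cost.* Use the same coins on the base and planted LMs. Given the base run, $i^*$ is unvisited at $T$ with probability at least $1/2$, and then the two runs agree up to $T$. So the planted run makes at least $yQ/2$ expected calls into $A$. It also makes at least $Q-Q/f-2$ outside $A$. Its expected cost is at least $(1+y/2-o(1))Q$, and we may assume $y\le1$.

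*Base cost.* Let $H$ be the number of distinct prefixes $i$ visited after $T$, and $G$ the number of these in $A$. Each call visits at most one pair $(i,j)$, so the forced visits give $f\,\mathbb EG\ge(1-y)Q-2$.

Start the sampler from any fixed memory state. Each new $i$ it visits is in $A$ independently with probability $1/f$. For $\lambda>0$, the running value of

$$\exp\big(\lambda G-(e^\lambda-1)H/f\big)$$

is therefore a supermartingale, with final expectation at most $1$. The actual state at $T$ is one of $2^S$ and later coins are fresh, so the actual expectation is at most $2^S$. Jensen's inequality gives

$$\lambda\,\mathbb EG-(e^\lambda-1)\,\mathbb EH/f\le S.$$

With $\lambda=1/f$, we get $\mathbb EH\ge(1-y)Q-o(Q)$.

Up to $o(Q)$, the base run thus makes at least $Q$ expected calls into $A$, $Q/2$ outside $A$ by time $T$, and $(1-y)Q$ outside $A$ afterwards.

The two ratios of average cost to average $C(n)$ are at least $1+y/2-o(1)$ and $5/4-y/2-o(1)$. One of them is at least $9/8-o(1)$, and some LM of that kind has at least that ratio. □

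**Theorem 4.1.** Work in independent cycles. A cycle runs the pilot with $k=m$ and then runs $\mathrm{Sweep}(\lceil\tau\rceil,m)$ independently $m\ell$ times, emitting the buffer after each. Given all pilots and counts, the outputs are i.i.d. from $P^{\mathcal L}$, so the stream is exact.

By concavity, a sweep costs at most $1+F(m/Z)\le1+(1+m^{-1/2})C(m)$ expected calls. Its share of the pilot is $O((C(m)+\ell)/(m\ell))=O(C(m)/m)$.

Its valid count dominates a variable $Y_0$ of mean $m$ and variance $2m$. Its expected yield is therefore at least

$$\mathbb E\min(Y_0,m)=m-\tfrac12\mathbb E|Y_0-m|\ge m-\sqrt{m/2}.$$

Cap the counters as in Theorem 3.1, abandoning the cycle or sweep concerned. This lowers the expected yield of a sweep by at most $m2^{-\ell}/10\le1/80$. The strong law of large numbers, applied to the calls and yields of the cycles, gives the rate. □

**Corollary 4.2.** The mass left in the strategy's proposal is always at least $p_M$. Each call is thus accepted with conditional probability at most $Z/p_M$.

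For the buffer, $Z_{-v}+P(v)\ge Z$ gives $1-\rho_v^m\le m(1-\rho_v)\le mP(v)/Z$. In (1), bound the terms of the $M$ prefixes defining $p_M$ by $1$, and the others by $mP(v)b_v/Z$. Then $C(m)\le M+mp_M/Z$, and Theorem 4.1 applies. □

**Theorem 4.3.** A valid sequence is an index $i\in[R]$ followed by $d$ symbols from $[\sigma]$. Each index has a secret key $y_i\in[\sigma]^d$.

The LM picks the index and the symbols uniformly and then ends, with one exception. Immediately after the first symbol that disagrees with $y_i$, it emits an invalid token and stops with probability $1-\eta$, where $\eta=\sigma^{-d}/(64R)$. Exactly $W$ prefixes have $b_v>0$, which proves (a).

For (b), draw the keys independently and uniformly. A call reveals only where its sequence first disagrees with the key. It can therefore be simulated by *guesses* of the form "is $y_{ij}=a$?", at most one of which is wrong.

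Cut the output into windows of $2R$ samples. Call a window *good* if all its samples have the form $(i,y_i)$ and at least $R/2$ indices appear.

Sequences that match their key have total mass $\sigma^{-d}$, and the other valid sequences have mass at most $\eta$. So the first condition fails with probability at most $1/32$. Indices are uniform under $P^{\mathcal L}$, so at most $Re^{-2}$ are missed in expectation. By Markov's inequality, the second condition fails with probability at most $2e^{-2}$. A window is thus good with probability at least $0.69$.

Now fix a memory state and all later coins, independently of the keys. Run the sampler until it has output a window or is about to exceed $W/8$ calls. Then guess the symbols of its outputs, and finally guess in a fixed order until every key symbol has been guessed correctly.

Let $X_{ij}$ be the number of distinct wrong guesses for $y_{ij}$ made before the right one. The array $X$ determines every answer, and hence the keys. The map from keys to $X$ is therefore a bijection onto $\{0,\dots,\sigma-1\}^{Rd}$, and the $X_{ij}$ are independent and uniform.

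Suppose the sampler outputs a good window within $W/8$ calls. Guessing its outputs adds no wrong guesses, so some set of $R/2$ indices has $\sum_{i,j}X_{ij}\le W/8$. For a fixed set, this sum has $Rd/2$ terms in $[0,\sigma-1]$ and mean $W/4$. Hoeffding's inequality bounds the probability by $e^{-Rd/16}$.

The actual state at the start of a window may depend on the keys, but later coins are fresh. Take a union bound over the at most $2^{Rd/32}$ states and $2^R$ sets. Using $d\ge32$ and $R\ge4$, the window is good and takes at most $W/8$ calls with probability at most

$$2^{Rd/32+R}\,e^{-Rd/16}\le(2/e)^{Rd/16}\le(2/e)^8<0.09.$$

Each window therefore takes more than $W/8$ calls with probability at least $1/2$. Summing over the $\lfloor n/(2R)\rfloor$ windows gives the bound on average over the keys, and hence for some choice of keys. □
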